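\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Data Does Efficient Conditional Linear Regression Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional linear regression asks for a segment of the population, described by a DNF, together with a linear rule that is accurate on it. Calderon, Juba, Li, Li and Ruan gave a polynomial-time algorithm and asked how much its use of data can be reduced. We show that efficiency itself imposes a limit, even when all terms of the segment carry the same distribution. Suppose the segment has $t$ terms and probability $\mu$, and the rule has $d$ coefficients. On well-conditioned data, the number of examples needed in polynomial time is $\tilde\Theta((d+t\sqrt d)/\mu)$: we prove the lower bound from a planted biclique conjecture, for small $\mu$, and give a matching algorithm for subgaussian data. On ill-conditioned data, we prove a low-degree lower bound of $\tilde\Omega(td/\mu)$, which matches fitting the rule on a single term. With unlimited time, $\tilde O((d+t)/\mu)$ examples suffice on all of our hard instances.
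\end{abstract}

\section{Introduction}
A linear rule that fits a population badly may still fit part of it well. In conditional linear regression, we look for that part and its rule together. The part must be a union of \emph{terms}, simple subpopulations defined by Boolean attributes. If we knew the right terms, we could pool their examples, and about $d$ examples in total would determine a rule with $d$ coefficients. But we need the rule to recognize the terms, and the terms to fit the rule.

For example, suppose we predict the energy use of buildings from thousands of measurements. One rule might hold across several hundred categories of buildings, scattered among very many categories where no rule holds. Each category has too few buildings to fit the rule, while together they have plenty. Exhaustive search can find the categories that belong together. We ask how many buildings per category an efficient algorithm needs.

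\subsection{Our contributions}
Calderon et al.~\cite{CJLLR} solve this task in polynomial time when the terms of the target condition have similar covariances. For a $t$-term condition of probability $\mu$, their sample bound is $d^3t^2/\mu$ times factors depending on norms and accuracy. They list reducing it as a direction for future work. We determine how far it can be reduced in the most favorable case of their assumption, where the target terms carry identical distributions. The answer depends on the condition number $K$ of the common covariance.
\begin{itemize}
\item \emph{Polynomial-time algorithms need about $t\sqrt d/\mu$ examples}, assuming a planted biclique conjecture, when $\mu=o(1/t)$. This holds for constant $K$ and noiseless data, so it applies whatever blow-up of the loss is tolerated. The algorithm may output any circuit as its condition.
\item \emph{Low-degree tests need $\tilde\Omega(t\min\{K\sqrt d,d\}/\mu)$ examples.} This bound is unconditional, uses noiseless data, and also holds for small constant $\mu$. For $K\geq\sqrt d$, that is enough data, up to logarithms, to fit the rule on one term.
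\item \emph{A polynomial-time algorithm uses $\tilde O(\min\{K^3(d+t\sqrt d),\,td\}/\mu)$ examples} on subgaussian data, however the terms overlap. It matches the lower bounds for constant $K$ and for $K\geq\sqrt d$.
\end{itemize}
For instance, when $t=d$, exhaustive search uses about $d/\mu$ examples on our instances. The computational thresholds are $d^{3/2}/\mu$ in the well-conditioned case and $d^2/\mu$ in the ill-conditioned case.

\subsection{Related Work}
Juba~\cite{Juba} introduced the problem, and Hainline et al.~\cite{HJLW} treated sparse rules under $\ell_p$ losses. Juba and Liang~\cite{JL} studied heterogeneous covariances, with a sample bound of order $(d\log d/\mu)^{16}$. Juba also gave hardness results for conjunctive conditions. For $k$-DNF conditions, we know of no earlier separation between the data needed with and without a limit on running time. Three other lines of work are close to ours.
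\begin{itemize}
\item \emph{List-decodable regression from batches} resembles the case of disjoint terms. When an $\alpha$ fraction of the batches is genuine, Das et al.~\cite{DJKS} use batches of size $\tilde O(1/\alpha)$. Diakonikolas et al.~\cite{DKKLP} use size $O_\delta(\alpha^{-\delta})$, given a number of batches that grows as $d^{O(1/\delta)}$. Building on \cite{DKPPS}, they give evidence of hardness for batch sizes below $\log(1/\alpha)$. Our lower bounds reach batch sizes polynomial in both $d$ and $1/\alpha$.
\item \emph{Learning mixtures of regressions from batches} supplies two ideas in our algorithm. Kong et al.~\cite{KSSKO} compare small batches through inner products of independent estimates, and Jain et al.~\cite{JSKDO} filter gradients against a reference batch. We must additionally handle terms that share their examples.
\item \emph{Average-case lower bounds} supply our other tools. Our Gaussian reduction adapts the reductions for sparse PCA and submatrix detection \cite{BR,MW,GMZ,BBH}, and the cloning of bits follows \cite{BBH}. These reductions add a signal to noise, so our noiseless instances require a different encoding. The low-degree bound follows the framework in \cite{KWB}, and hides a direction by matching moments as in \cite{DKS,DKPPS}.
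\end{itemize}

\section{Preliminaries and Definitions}
Examples $(x,y,z)\in\{0,1\}^n\times\R^d\times\R$ are drawn i.i.d. We are given a family of $m$ terms, each a conjunction of literals in $x$. For $k$-DNFs, the family consists of all conjunctions of at most $k$ literals. A \emph{condition} is a disjunction of terms, and the loss of a rule $w$ on a condition $c$ is
\[
L(w\mid c)=\E[(\ip wy-z)^2\mid c(x)=1].
\]
We work with exact real arithmetic and sampling. Algorithms are told the parameters in the following definition.

\begin{definition}[Homogeneous instance]
A distribution is \emph{$(t,\mu,K,\epsilon)$-homogeneous} if there is a $t$-term condition $c^*$ with $\Pr[c^*(x)=1]\geq\mu$ such that:
\begin{enumerate}
\item given $c^*(x)=1$, the pair $(y,z)$ is independent of $x$;
\item $\Sigma=\E[yy^\top\mid c^*]$ satisfies $K^{-1}I\preceq\Sigma\preceq I$, and $\E[z^2\mid c^*]\leq1$;
\item the minimizer $w^*$ of $L(\cdot\mid c^*)$ has loss at most $\epsilon$.
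\end{enumerate}
It is \emph{light-tailed} if, conditioned on any term of positive probability, every linear form $f$ in $(y,z)$ has subgaussian norm $\|f\|_{\psi_2}\leq C_0(\E f^2)^{1/2}$, for a fixed constant $C_0$.
\end{definition}

Property 1 makes the heterogeneity parameter $S_{\varepsilon0}$ of \cite{CJLLR} zero. In our lower bounds, the terms are just the attributes $x_1,\ldots,x_m$, so $c^*$ is a $k$-DNF for every $k$. The zero rule always has loss $1$ in these instances, and we ask only for a modest improvement on it.

\begin{definition}
An algorithm is \emph{useful} on an instance if, with probability at least $1/2$, it returns a rule $\hat w$ and a Boolean circuit $\hat c$ with $\Pr[\hat c(x)=1]\geq\mu/2$ and $L(\hat w\mid\hat c)\leq1/2$.
\end{definition}

Our hardness assumption is the $k$-part bipartite planted clique conjecture of Brennan and Bresler.

\begin{conjecture}[{\cite[Conjecture 2.3]{BB}}]\label{bpc}
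Split $[d]$ into $h$ equal blocks $E_1,\ldots,E_h$. In the null case, $G\in\{0,1\}^{m\times d}$ is uniform. In the planted case, choose a uniform $t$-set $S\subseteq[m]$ and a set $U$ with one uniform element from each block, and overwrite $G$ with ones on $S\times U$. If $m$ and $d$ are polynomially related, $t=o(\sqrt m)$ and $h=o(\sqrt d)$, then no randomized polynomial-time test distinguishes the cases with error $o(1)$.
\end{conjecture}

\begin{theorem}[Polynomial-time lower bound]\label{thm:red}
Assume Conjecture~\ref{bpc}. Let $d\to\infty$ through powers of two. Let $t$ and $1/\mu$ be integers such that $\mu t\to0$ and $m=t/\mu$ is polynomially related to $d$. The following hold for instances with $m$ disjoint terms.
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1/2)$ there is a constant $K$ such that no polynomial-time algorithm with $td^{1/2-\eta}/\mu$ examples is useful on all $(t,\mu,K,0)$-homogeneous instances with $|z|=1$ and $\|y\|^2\leq Kd$.
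\item[(b)] For every constant $K\geq2$, no polynomial-time algorithm with $t\sqrt d/(\mu\log^5d)$ examples is useful on all $(t,\mu,K,1/K)$-homogeneous instances in which $(y,z)$ is a centered Gaussian on each term.
\end{enumerate}
\end{theorem}

The instances in (a) are bounded, have zero residuals on $c^*$, and have $S_{\varepsilon0}=0$. They therefore satisfy the hypotheses of the main theorem of \cite{CJLLR}.

For the next result, let $Q$ be a distribution on examples and $P$ a random such distribution. Define
\[
\mathrm{Adv}_D=\sup_f\frac{|\E_P\E_{P^N}f-\E_{Q^N}f|}{\sqrt{\mathrm{Var}_{Q^N}f}}.
\]
Here $f$ ranges over nonconstant functions of $N$ examples that are polynomials of total degree at most $D$ in the $y$'s. Their coefficients may depend \emph{arbitrarily} on the $x$'s and $z$'s.

\begin{theorem}[Low-degree lower bound]\label{thm:ld}
For all $A>0$ and $\eta\in(0,1)$ there is $\mu_0>0$ with the following property. Let $d\to\infty$, $t\leq d^A$, $t^2/m\to0$, $\mu\leq\mu_0$ and $K\geq1$. There are a random light-tailed $(t,\mu,K,0)$-homogeneous instance $P$, and a distribution $Q$ under which $x$, $y\sim\mathcal N(0,I)$ and a uniform sign $z$ are independent, such that $\mathrm{Adv}_D\to0$ whenever $1\leq D\leq d^{1-\eta}$ and
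\[
N\leq\frac{t}{24\mu}\min\Big\{K\sqrt{\frac dD},\ \frac dD\Big\}.
\]
\end{theorem}

Any useful algorithm yields a test of $P$ against $Q$, by Lemma~\ref{lem:test}. Theorem~\ref{thm:ld} rules out a class of such tests. For general algorithms it is only evidence, since the low-degree conjecture has counterexamples~\cite{Mao}.

\begin{theorem}[Matching algorithm]\label{thm:alg}
Fix $\beta\in(0,1/2]$ and let $\gamma,\delta\in(0,1)$. On any light-tailed $(t,\mu,K,\epsilon)$-homogeneous instance, a polynomial-time algorithm with
\[
N=\tilde O\Big(\frac{\min\{K^3(d+t\sqrt d),\ td\}}{\mu}\Big)
\]
examples returns, with probability $1-\delta$, a rule $\hat w$ and an $O(t)$-term condition $\hat c$ with $\Pr[\hat c(x)=1]\geq(1-\beta)\mu$ and $L(\hat w\mid\hat c)=O(t(\epsilon+\gamma))$. If the terms are disjoint, then $L(\hat w\mid\hat c)\leq8\epsilon+4\gamma$. The $\tilde O$ hides powers of $\log(mdK/\gamma\delta)$.
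\end{theorem}

For constant $K\geq24$ and $\gamma=1/K$, this algorithm is useful on the instances of Theorem~\ref{thm:red}(b). The summand $d/\mu$ is needed even when $c^*$ is known, as in ordinary regression. So the polynomial-time sample complexity of that class is $\tilde\Theta((d+t\sqrt d)/\mu)$ under Conjecture~\ref{bpc}. With $\gamma=\Theta(1/t)$, the algorithm is also useful on the instances of Theorem~\ref{thm:ld}. It assumes more about the distribution than \cite{CJLLR} does, and it does not cover the instances of Theorem~\ref{thm:red}(a), which are not light-tailed.

\section{Lower Bounds from Planted Bicliques}
We turn the rows of $G$ into terms and its columns into regression factors. A planted row contains almost $\sqrt d$ planted entries, and we will extract almost that many examples from it.

\subsection{From Regression to Testing}
Write $X_w=(\ip wy-z)^2$.

\begin{lemma}\label{lem:test}
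Let $M$ be a constant. Suppose that under $Q$, the pair $(y,z)$ is independent of $x$ and $\E\min\{X_w,M\}\geq3/4$ for every $w$. If a polynomial-time algorithm with $N$ examples is useful on every member of a family, then a polynomial-time test with $N'=O((N+\mu^{-1}\log d)\log d)$ examples distinguishes $Q$ from every member with error $o(1)$.
\end{lemma}
\begin{proof}
Let $n_0=\lceil32M^2\ln d\rceil$. Run the algorithm, cutting it off at its time bound, and draw $\lceil4n_0/\mu\rceil$ fresh examples. The trial succeeds if at least $n_0$ of them satisfy $\hat c$, and $\min\{X_{\hat w},M\}$ averages less than $5/8$ over the first $n_0$ that do. Under $Q$, Hoeffding's inequality bounds the success probability by $1/d$. On a member of the family, the Chernoff and Hoeffding bounds give success probability at least $1/2-o(1)$. Perform $\lceil\log d\rceil$ independent trials, and reject $Q$ if any succeeds.
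\end{proof}

To verify the hypothesis, we use the implication
\begin{equation}\label{eq:trunc}
X\geq0,\quad \E X\geq1,\quad \E X^2\leq M(\E X)^2\quad\Longrightarrow\quad\E\min\{X,M\}\geq3/4.
\end{equation}
It follows by applying $\min\{a,M\}\geq a-a^2/(4M)$ to $a=X/\E X\leq X$. For example, the distribution $Q$ of Theorem~\ref{thm:ld} qualifies with $M=3$.

\subsection{Noiseless Instances}
Fix a positive integer $s$, to be chosen below. Put $q=2^{-1/s}$ and $\sigma=\sqrt{(1-q)/q}\leq1$, and define $\chi(1)=\sigma$, $\chi(0)=-1/\sigma$. If $a\sim\mathrm{Bernoulli}(q)$, then $\chi(a)$ has mean $0$, variance $1$, and fourth moment at most $\sigma^{-2}$.

To draw an example from $Q$, choose a row $j\in[m]$, a block $g\in[h]$ and a sign $z$, uniformly and independently. Draw independent bits $a_i\sim\mathrm{Bernoulli}(q)$ for $i\in E_g$. Let $x$ be the $j$th standard basis vector, and let
\[
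y_i=\sqrt h\,z\,\chi(a_i)\quad(i\in E_g),\qquad y_i=0\quad(i\notin E_g).
\]
The distribution $P_{S,U}$ is the same, except that $a_i=1$ whenever $j\in S$ and $i\in U$.

\begin{lemma}\label{lem:inst}
With $K=\sigma^{-2}$, the distribution $P_{S,U}$ is $(t,\mu,K,0)$-homogeneous and has $\|y\|^2\leq Kd$. The distribution $Q$ satisfies the hypothesis of Lemma~\ref{lem:test} with $M=8(3+K)$.
\end{lemma}
\begin{proof}
The condition $c^*=\bigvee_{j\in S}x_j$ has probability $t/m=\mu$, and all rows in $S$ give the same law of $(y,z)$. Each block contains exactly one element of $U$, so $w^*=\mathbf 1_U/(\sigma\sqrt h)$ satisfies $\ip{w^*}y=z$ on $c^*$. Of any two coordinates in a block, at least one contains an independent factor of mean zero. Hence $\Sigma$ is diagonal, with entries $\sigma^2$ on $U$ and $1$ elsewhere. Also $\|y\|^2\leq(d/h)\cdot h\sigma^{-2}=Kd$.

Under $Q$, condition on $g$. Then $X_w=(V-1)^2$, where $V=\sqrt h\sum_{i\in E_g}w_i\chi(a_i)$ has mean zero and $\E V^4\leq(3+K)(\E V^2)^2$. Thus $\E X_w=1+\E V^2$ and $\E X_w^2\leq8(1+\E V^4)\leq M(\E X_w)^2$. Apply \eqref{eq:trunc} and average over $g$.
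\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}(a)]
Let $h$ be the power of two in $[d^{1/2-\eta/4},2d^{1/2-\eta/4})$, and let $N'=\lfloor md^{1/2-\eta/2}\rfloor$. Since $m$ is polynomial in $d$, we can choose a constant $s$ with $N'd^{-\eta s/4}\to0$. This fixes $K$. If the stated algorithm exists, Lemmas~\ref{lem:test} and~\ref{lem:inst} give a test of $Q$ against every $P_{S,U}$ that uses at most $N'$ examples for large $d$. It remains to produce these examples from $G$.

Replace each entry of $G$ by $s$ bits, independently. If the entry is $1$, use all ones. If it is $0$, sample from $\mathrm{Bernoulli}(q)^s$ conditioned on not being all ones. Since $q^s=1/2$, a uniform entry yields exactly $s$ independent $\mathrm{Bernoulli}(q)$ bits. A planted entry yields $s$ ones.

Now draw $N'$ independent triples $(j,g,z)$. On the $v$th occurrence of a pair $(j,g)$, take $a_i$ to be the $v$th bit made from $G_{ji}$, for each $i\in E_g$. Unless some pair occurs more than $s$ times, this process can be coupled to agree with an i.i.d.\ sample from $Q$ in the null case, and from $P_{S,U}$ in the planted case. The exceptional event has probability at most
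\[
mh\binom{N'}{s+1}(mh)^{-(s+1)}\leq N'\Big(\frac{N'}{mh}\Big)^s\leq N'd^{-\eta s/4}=o(1).
\]
Since $h=o(\sqrt d)$ and $t^2/m=\mu t\to0$, the test contradicts Conjecture~\ref{bpc}.
\end{proof}

\subsection{Gaussian Instances}
\begin{proof}[Proof of Theorem~\ref{thm:red}(b)]
Let $h$ be a power of two within a factor $2$ of $\sqrt d/\log d$. Put $u=\mathbf 1_U/\sqrt h$ and $\theta=\sqrt{K-1}$. As before, $x$ encodes a uniform row $j$. For independent $z\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_d)$, define $P_{S,U}$ by
\[
y=(\mathbf 1[j\in S]\,\theta zu+g)/\sqrt K,
\]
and define $Q$ by taking $S=\emptyset$. On $c^*=\bigvee_{j\in S}x_j$, the covariance $(I+\theta^2uu^\top)/K$ has eigenvalues $1/K$ and $1$. The optimal loss is $1/(1+\theta^2)=1/K$. Under $Q$, every residual is a centered Gaussian of variance at least $1$, so \eqref{eq:trunc} applies with $M=3$. The stated algorithm would thus give a test with $N'=O(m\sqrt d/\log^4d)$ examples.

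We first make $G$ Gaussian. Let $\nu=1/\log d$, and let $\varphi$ be the standard normal density. For each entry, draw $\xi\sim\mathcal N(0,1)$ and a bit that is $1$ with probability $\min\{1,\varphi(\xi-\nu)/(2\varphi(\xi))\}$. Repeat until the bit equals the entry, and output $\xi$. The bit is $1$ with probability $(1-\Delta)/2$, where
\[
\Delta=\int(\varphi(\xi-\nu)-2\varphi(\xi))_+\,d\xi\leq\Pr[\mathcal N(\nu,1)>(\ln2)/\nu]=e^{-\Omega(\log^2d)}.
\]
So a planted entry gives an output within total variation distance $\Delta$ of $\mathcal N(\nu,1)$, and a uniform entry gives one within $\Delta$ of $\mathcal N(0,1)$. Up to total variation $md\Delta=o(1)$, we obtain rows $V_j\sim\mathcal N(\mathbf 1[j\in S]\nu\sqrt h\,u,I_d)$ that are independent given $S,U$.

Next draw $N'$ pairs $(j,z)$. Let $\zeta_j$ be the vector of labels assigned to row $j$, and put $a_j=\theta\zeta_j/(\nu\sqrt h)$. By binomial and chi-squared tail bounds, with probability $1-o(1)$ every row has $\|\zeta_j\|^2=O(\sqrt d/\log^4d)=o(\nu^2h)$, and hence $\|a_j\|\leq1$. Take the $y$'s for row $j$ to be the rows of
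\[
\big(a_jV_j^\top+(I-a_ja_j^\top)^{1/2}W_j\big)/\sqrt K,
\]
where $W_j$ is a fresh standard Gaussian matrix. The matrix in parentheses is $\mathbf 1[j\in S]\theta\zeta_ju^\top$ plus a standard Gaussian matrix. We have therefore simulated the test's input up to total variation $o(1)$, contradicting Conjecture~\ref{bpc}.
\end{proof}

\section{The Low-Degree Lower Bound}
We now place the label in a hidden direction of variance $1/K$. We also let the terms overlap, which allows $\mu$ to be constant.

\subsection{Construction}
Let $i_0=\lceil2(A+2)/\eta\rceil$, $\mu_0=1/(5i_0^2)$ and $\sigma=K^{-1/2}$. With $\mathrm{Le}_i$ denoting the Legendre polynomials, define
\[
B(\xi)=\mathbf 1[|\xi|\leq1]\sum_{i<i_0}\frac{2i+1}2\,\mathrm{Le}_i(\sigma)\mathrm{Le}_i(\xi),\qquad
\varphi_0=\frac{\varphi-\mu B}{1-\mu}.
\]
Orthogonality gives $\int Bf=f(\sigma)$ for all polynomials $f$ of degree less than $i_0$. Since $|\mathrm{Le}_i|\leq1$ on $[-1,1]$, we have $|B|\leq i_0^2/2$, and so $\mu|B|\leq0.1<\varphi(1)/2$. Thus $\varphi_0$ is a probability density with $\varphi/2\leq\varphi_0\leq2\varphi$.

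Choose $p$ with $1-(1-p)^t=\mu$, so that $p\leq2\mu/t$. Under both $P$ and $Q$, the attributes $x_1,\ldots,x_m$ are independent $\mathrm{Bernoulli}(p)$ bits, and $y=zv$ for a uniform sign $z$ independent of $(x,v)$. Under $Q$, we take $v\sim\mathcal N(0,I)$ independent of $x$. To define $P$, choose a uniform $t$-set $S$ and an independent uniform unit vector $u$, and let $c_S=\bigvee_{j\in S}x_j$. Set
\[
v=\xi u+g^\perp,\qquad \xi=\sigma\ \text{ if }c_S(x)=1,\qquad \xi\sim\varphi_0\ \text{ otherwise},
\]
where $g^\perp$ is an independent standard Gaussian on $u^\perp$.

\begin{lemma}
Every such $P$ is light-tailed and $(t,\mu,K,0)$-homogeneous.
\end{lemma}
\begin{proof}
On $c_S$, the law of $(y,z)$ does not depend on $x$, we have $\Sigma=I-(1-\sigma^2)uu^\top$, and $z=\ip{u/\sigma}y$.

A linear form in $(y,z)$ equals $z(a\xi+a'+\ip e{g^\perp})$ for some $a,a'\in\R$ and $e\perp u$. Its second moment is $\E(a\xi+a')^2+\|e\|^2$. Given any satisfiable conjunction of literals, $c_S$ has probability either $1$ or at most $\mu$. In the first case $a\xi+a'$ is constant. In the second, $\|\xi\|_{\psi_2}=O(1)$ and $\E(a\xi+a')^2\geq(1-\mu)(a^2+a'^2)/2$. Both cases give light tails with an absolute constant.
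\end{proof}

\subsection{Analysis}
Let $H_i$ be the orthonormal Hermite polynomials. For $i\geq1$, we have
\begin{equation}\label{eq:herm}
\E[H_i(\xi)\mid x]=\alpha_i+(c_S(x)-\mu)\beta_i,\quad\text{where}\quad
\alpha_i=\mu\Big(H_i(\sigma)-\int H_iB\Big),\quad\beta_i=\frac{H_i(\sigma)-\alpha_i}{1-\mu}.
\end{equation}
Cram\'er's inequality, $|H_i(\xi)|\leq1.09e^{\xi^2/4}$, gives $|H_i|\leq1.4$ on $[-1,1]$. Hence $|\alpha_i|\leq1.4\mu(1+i_0^2)\leq2i_0^2\mu\leq0.4$, and
\begin{equation}\label{eq:coef}
\alpha_i=0\ \ (1\leq i<i_0),\qquad\alpha_i^2\leq i_0^2\mu,\qquad\beta_1^2\leq4/K,\qquad\beta_i^2\leq4.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Changing variables from $y$ to $v=zy$ preserves the class of tests. Let $\{\psi\}$ be an orthonormal basis, containing $1$, for the functions of $(x,z)$. For one example, the functions $\psi(x,z)H_\iota(v)$, with $\iota\in\mathbb N^d$, form an orthonormal basis under $Q$. If $|\iota|=i$, then under $P$,
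\[
\E[H_\iota(v)\mid x,z,\xi]=\sqrt{i!/\iota!}\;u^\iota H_i(\xi).
\]
This follows by comparing coefficients of $\lambda$ in $\E[e^{\ip\lambda v-\|\lambda\|^2/2}\mid\xi]=e^{\xi\ip\lambda u-\ip\lambda u^2/2}$.

Let $P'$ be an independent copy of $P$, with parameters $S',u'$. Put $J=|S\cap S'|$, $\rho=\ip u{u'}$, and
\[
\Gamma=\mathrm{Cov}(c_S(x),c_{S'}(x))=(1-p)^{2t-J}\big(1-(1-p)^J\big)\in[0,pJ].
\]
Parseval's identity in $(x,z)$, the multinomial theorem and \eqref{eq:herm} give, for $i\geq1$,
\[
\sum_\psi\sum_{|\iota|=i}\E_P[\psi H_\iota]\,\E_{P'}[\psi H_\iota]=(\alpha_i^2+\Gamma\beta_i^2)\rho^i.
\]
Now take products of basis functions over the $N$ examples. The quantity $1+\mathrm{Adv}_D^2$ is the sum of the squared planted means of the products with total Hermite degree at most $D$. Therefore
\[
1+\mathrm{Adv}_D^2=\E\big[F_J^{\leq D}(\rho)\big],\qquad
F_J(\rho)=\Big(1+\sum_{i\geq1}(\alpha_i^2+\Gamma\beta_i^2)\rho^i\Big)^N,
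\]
where the superscript truncates the power series in $\rho$ at degree $D$.

Let $\theta=\sqrt{D/d}\leq d^{-\eta/2}$. The odd moments of $\rho$ vanish, and for even $i\leq D$ we have $\E\rho^i\leq(i-1)!!/d^{i/2}\leq\theta^i$. The coefficients of $F_J$ are nonnegative, and $J$ is independent of $\rho$. So once $\theta\leq1/2$, the bounds \eqref{eq:coef} give
\[
1+\mathrm{Adv}_D^2\leq\E F_J(\theta)\leq\exp(2i_0^2\mu N\theta^{i_0})\cdot\E\exp\big(JNp(4\theta/K+8\theta^2)\big).
\]
The first factor tends to $1$, since $\mu N\leq d^{A+1}$ and $\theta^{i_0}\leq d^{-A-2}$. The hypothesis on $N$ gives $Np\leq\frac1{12}\min\{K/\theta,1/\theta^2\}$, so the second factor is at most $\E e^J$. Finally, $J$ is hypergeometric, and its moment generating function is at most that of the corresponding binomial~\cite{Hoeffding}. Thus
\[
\E e^J\leq\big(1+(e-1)t/m\big)^t\leq e^{2t^2/m}\to1.\qedhere
\]
\end{proof}

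\section{Pooling Algorithm}
We run gradient descent on $L(\cdot\mid c^*)$ without knowing $c^*$. Some term of $c^*$ has probability at least $\mu/t$. We call it the \emph{anchor}, and we will try every term in this role. Its examples are too few to estimate the gradient, but they suffice to check estimates offered by other terms.

\begin{lemma}[Gradient estimation]\label{lem:grad}
Suppose we are given the anchor, a rule $w$, and $r\geq\max\{\|w-w^*\|,\sqrt\epsilon\}$. Using $\tilde O(K^2(d+t\sqrt d)/\mu)$ fresh examples, we can compute in polynomial time a vector $\hat g$ such that, with probability $1-\delta$,
\[
\|\hat g-\Sigma(w-w^*)\|\leq r/(2K).
\]
\end{lemma}

\subsection{Screening Disjoint Batches}
Let $\Lambda=C\log(2md/\delta)$ for a large constant $C$, and let $\ell=\lceil\sqrt d\rceil$. A \emph{batch} is a set of $b\geq\Lambda$ examples taken from one term, chosen without looking at $y$ or $z$. Its \emph{value} is the average of $(\ip wy-z)y$ over these examples. It is \emph{pure} if its term belongs to $c^*$. For any value $v$, write $\tilde v=v-g$, where $g=\Sigma(w-w^*)$.

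Condition on all the $x$'s. Disjoint batches are then independent. By homogeneity, the value of a pure batch is an average of i.i.d.\ vectors with mean $g$. Since $L(w\mid c^*)\leq\epsilon+r^2\leq2r^2$, light tails show that $(\ip wy-z)\ip ey$ has subexponential norm $O(r\|e\|)$ on $c^*$. By Bernstein's inequality, there is a constant $C_1\geq1$ such that, for a pure value $v$ and any $e$ independent of it,
\begin{equation}\label{eq:bern}
\Pr\big[|\ip e{\tilde v}|>\tau\|e\|\big]\leq2e^{-\Lambda},\qquad\tau=C_1r\sqrt{\Lambda/b}.
\end{equation}
Set $b=\lceil144C_1^2K^2\Lambda\sqrt d\rceil$ and $R=\tau\sqrt d$.

A \emph{group} is a sequence of $\ell$ disjoint batches, with values $v_1,\ldots,v_\ell$. Let $a,a'$ be the values of two anchor batches, disjoint from each other and from the group. To \emph{screen} the group, process it in order, and accept $v_i$ if
\[
\|v_i-a\|\leq2R\quad\text{and}\quad\ip{v_i-a}{v_j-a'}\leq10R\tau\ \text{ for every previously accepted }v_j.
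\]

\begin{lemma}\label{lem:screen}
Except with probability $O(d^2e^{-\Lambda})$, screening accepts every pure batch, and if it accepts at least $\ell/2$ batches, then their average value $\hat g$ satisfies $\|\hat g-g\|\leq r/(2K)$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:bern} to each pure value $v$ among $a,a',v_1,\ldots,v_\ell$, taking for $e$ each coordinate vector and each other centered value $\tilde v'$. Outside an event of the stated probability, we get $\|\tilde v\|\leq R$ and $|\ip{\tilde v}{\tilde v'}|\leq\tau\|\tilde v'\|$.

Pure batches then pass the first test, and every batch that passes it has $\|\tilde v_i\|\leq3R$. For two such batches,
\[
\big|\ip{v_i-a}{v_j-a'}-\ip{\tilde v_i}{\tilde v_j}\big|
\leq|\ip{\tilde v_i}{\tilde a'}|+|\ip{\tilde a}{\tilde v_j}|+|\ip{\tilde a}{\tilde a'}|\leq7R\tau.
\]
If $v_i$ is pure, then $\ip{\tilde v_i}{\tilde v_j}\leq3R\tau$, so it passes the second test as well. Conversely, any two accepted batches have $\ip{\tilde v_i}{\tilde v_j}\leq17R\tau$. If at least $\ell/2$ are accepted, then
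\[
\|\hat g-g\|^2\leq\frac{18R^2}\ell+17R\tau\leq35\tau^2\sqrt d\leq\frac{r^2}{4K^2}.\qedhere
\]
\end{proof}

\subsection{Overlapping Terms}
It remains to find a group in which half the batches are accepted. We cannot simply duplicate shared examples, because their errors would not average out. Instead, we give each term $4\ell$ \emph{tokens} and repeat the following round at most $\rho=\lceil\log_2(4m)\rceil$ times.
\begin{enumerate}
\item Draw two fresh samples of size $N_0=\lceil8\rho(\ell+t)b/\mu\rceil$. Take two disjoint anchor batches from the first, aborting if this is impossible.
\item Form groups from the second sample, one after another. As long as some token is unused in this round and its term has $b$ examples outside the current group, use the token to add these examples as a batch. When the group has $\ell$ batches, start a new, empty one. Different groups may share examples. This step ends with one incomplete, possibly empty, group.
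\item Screen the complete groups. If one has at least $\ell/2$ accepted batches, return their average.
\item Otherwise, delete the tokens of rejected batches and all tokens unused in this round.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
The groups of a round depend only on earlier rounds and on the current $x$'s, and at most $4m$ of them are complete. So we may assume that the conclusion of Lemma~\ref{lem:screen} holds for all of them. By a Chernoff bound, we may also assume that the anchor batches exist.

Consider the at most $2^t$ disjunctions of terms of $c^*$. One with probability at least $\mu/\rho$ has expected count at least $8(\ell+t)b$ in a sample. Its count is below $(\ell+t)b$ with probability at most $e^{-(\ell+t)b}$. Since $2^te^{-(\ell+t)b}\leq e^{-\Lambda}$, we may assume that this never happens. For large $C$, our assumptions together fail with probability at most $\delta$.

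Suppose no round returns. A round that begins with $M$ tokens ends with at most $M/2+\ell$, since only accepted batches and the incomplete group keep their tokens. After $\rho$ rounds, at most $2\ell+4\ell m2^{-\rho}\leq3\ell$ tokens remain. So every term has lost a token.

Let $c_i$ be the disjunction of the terms of $c^*$ that lose a token in round $i$. Then $c^*=\bigvee_ic_i$, so some $c_i$ has probability at least $\mu/\rho$. Pure batches are never rejected, so each term of $c_i$ had an unused token at the end of step 2. It therefore had fewer than $b$ examples outside the incomplete group. That group has fewer than $\ell b$ examples, so $c_i$ had fewer than $(\ell+t)b$ examples in that sample, a contradiction.

Hence some round returns, and Lemma~\ref{lem:screen} gives the accuracy. We used at most $2\rho N_0=\tilde O(K^2(d+t\sqrt d)/\mu)$ examples.
\end{proof}

\subsection{Recovering a Condition}
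The last step is greedy covering, as in \cite{JLM,CJLLR}. We check that its sample size does not depend on $d$.

\begin{lemma}\label{lem:cover}
Let $\mathcal W$ be a list of rules, one of which has $L(w\mid c^*)\leq\epsilon'$. With $N_1=O(t\log(2m|\mathcal W|/\delta)/\mu)$ fresh examples, we can efficiently find, with probability $1-\delta$, a rule $\hat w\in\mathcal W$ and an $O(t)$-term condition $\hat c$ of probability at least $(1-\beta)\mu$, such that $L(\hat w\mid T)\leq4\epsilon'$ for every term $T$ of $\hat c$.
\end{lemma}
\begin{proof}
Let $b_1=C\log(2m|\mathcal W|/\delta)$. For every rule and every term with at least $b_1$ examples, compute the empirical loss. By light tails and Bernstein's inequality, all these estimates are correct within a factor $2$. For each rule, keep the terms with estimate at most $2\epsilon'$. Among them, choose up to $t'=\lceil t\ln(4/\beta)\rceil$ terms greedily, each covering as many new examples as possible. Return any rule whose terms cover $(1-3\beta/4)\mu N_1$ examples.

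By Chernoff bounds, the terms of $c^*$ with probability at least $\beta\mu/(4t)$ each have $b_1$ examples, and together cover at least $(1-\beta/2)\mu N_1$. They are all kept for the promised rule. The greedy choice covers at least $1-e^{-t'/t}\geq1-\beta/4$ times as many examples as they do, so some rule is returned. A fixed condition of probability below $(1-\beta)\mu$ reaches the threshold with probability $e^{-\Omega(\beta^2\mu N_1)}$. A union bound over at most $(m+1)^{t'}$ conditions finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Since $w^{*\top}\Sigma w^*\leq\E[z^2\mid c^*]\leq1$, we have $\|w^*\|\leq\sqrt K$. Start with $w=0$ and $r=\sqrt K$. While $r^2>\epsilon+\gamma$, apply Lemma~\ref{lem:grad}, replace $w$ by $w-\hat g$, and multiply $r$ by $1-1/(2K)$. With the correct anchor, the invariant $\|w-w^*\|\leq r$ is preserved, because
\[
\|w-\hat g-w^*\|\leq\|(I-\Sigma)(w-w^*)\|+\frac r{2K}\leq\Big(1-\frac1{2K}\Big)r.
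\]
There are $O(K\log(2K/\gamma))$ iterations, among which we divide the failure probability. At the end, $L(w\mid c^*)\leq2\epsilon+\gamma$. Running all $m$ choices of anchor on the same data gives a list of at most $m$ rules from $\tilde O(K^3(d+t\sqrt d)/\mu)$ examples.

Alternatively, form the list by least squares on each term. With $\tilde O(td/\mu)$ examples, the anchor receives at least $C(d+\log(1/\delta))$ of them. By the subgaussian covariance bound \cite[Theorem 4.6.1]{Vershynin}, its empirical second-moment matrix of $(y,z)$ then lies between $2/3$ and $4/3$ times the true one. So its least-squares rule has loss at most $2\epsilon$ on $c^*$.

Apply Lemma~\ref{lem:cover} to whichever list is cheaper, with $\epsilon'=2\epsilon+\gamma$. Then
\[
L(\hat w\mid\hat c)\leq4\epsilon'\sum_{T\in\hat c}\frac{\Pr[T]}{\Pr[\hat c]}.
\]
The sum is $O(t)$ in general, and is $1$ for disjoint terms.
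\end{proof}

\section{Unlimited Running Time}
We now confirm that our lower bounds are computational: all three hard families can be solved from $\tilde O((d+t)/\mu)$ examples. The following theorem covers the instances of Theorem~\ref{thm:ld}.

\begin{theorem}
Consider light-tailed $(t,\mu,K,0)$-homogeneous instances with $\Pr[\ip ey=0]=0$ for every $e\neq0$. With $\tilde O((d+t)/\mu)$ examples, exhaustive search finds, with probability $1-\delta$, a condition of probability at least $(1-\beta)\mu$ and a rule with zero loss on it.
\end{theorem}
\begin{proof}
The events $Z_w=\{\ip wy=z\}$ have pairwise intersections of probability zero, so at most $4/\mu$ of them have probability at least $\mu/4$. They form a class of VC dimension $O(d)$. Draw $O((d\log(2/\mu)+\log(1/\delta))/\mu)$ examples. By the relative VC bound~\cite{LLS}, $Z_{w^*}$ contains at least a $\mu/2$ fraction of them, and every $Z_w$ that does so has probability at least $\mu/4$. Any $d$ of the $y$'s are almost surely linearly independent, so we can list these rules by interpolating every set of $d$ examples. Now apply Lemma~\ref{lem:cover} with $\epsilon'=0$.
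\end{proof}

For the two families of Theorem~\ref{thm:red}, use maximum likelihood. Suppose $(S',U')$ is obtained from $(S,U)$ by replacing $f$ rows and changing $e$ blocks. There are at most $m^{2f}d^e$ such pairs. In either family, the squared Hellinger distance between the two laws is $\Omega(1)$ on each replaced row and $\Omega(e/h)$ on each shared planted row. Overall it is $\Omega(\mu(f/t+e/h))$. The wrong pair therefore has likelihood at least that of the true pair with probability at most $e^{-\Omega(N\mu(f/t+e/h))}$. By a union bound, $O((t+\sqrt d)\log(md)/\mu)$ examples identify $(S,U)$, and with it $c^*$ and $w^*$.

\section{Directions for future work}
For condition numbers between constant and $\sqrt d$, our lower bound grows as $K$ and our upper bound as $K^3$. One factor of $K$ is spent on drawing fresh data for each gradient step, so reusing data is a natural way to narrow the gap.

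Two of our conclusions are proved only for low-degree tests: the threshold $td/\mu$, and hardness for constant $\mu$. It would be valuable to obtain either by a reduction. Our noiseless reduction spends a constant share of a planted entry on each example, and a row has only $o(\sqrt d)$ such entries, so the first seems to need a different starting problem.

Finally, our algorithm uses full homogeneity when it discards the examples that a term shares with others. We do not know whether equal covariances suffice for the bound $\tilde O((d+t\sqrt d)/\mu)$ when terms overlap heavily.

\end{document}
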